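# Randomization Accelerates the Oracle of Fully Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearization methods for fully composite problems replace the Frank–Wolfe oracle by a stronger one. For max-type objectives, this oracle minimizes a maximum of $m$ affine functions over the feasible set $X\subset\mathbb R^d$. The best known dimension-free bound is $O(1/\varepsilon)$ calls, the same as for Frank–Wolfe. We prove that this bound is optimal for deterministic methods in high dimension, and that randomization improves it quadratically. With $2d$ additional affine pieces, $\tilde O(\varepsilon^{-1/2})$ calls suffice. Our main result concerns $m=\alpha d$ for an arbitrarily small constant $\alpha$, so that each query ignores most directions. For a bounded number of components and polynomial dimension, $\varepsilon^{-1/2-o(1)}$ calls still suffice on every convex set. The exponent is optimal for the total number of Jacobian and oracle calls.

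## 1 Introduction

We study the max-type fully composite problem

$$\varphi^\star=\min_{x\in X}\Big[\varphi(x)=\max_{1\le i\le n}f_i(x)\Big],\tag{1}$$

where the $f_i$ are convex and $L$-smooth and $X\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. The set is accessed through the oracle

$$\mathcal O_m:\quad (a_i,b_i)_{i\le m}\ \longmapsto\ \text{a point of }\ \operatorname*{Argmin}_{x\in X}\ \max_{i\le m}\,\{\langle a_i,x\rangle+b_i\}.\tag{2}$$

For $m=1$ this is the linear minimization oracle (LMO) of Frank and Wolfe. For $m=n$ it is the oracle of Vladarean, Doikov, Jaggi and Flammarion (2023) in their main example.

Put $\kappa=LD^2/\varepsilon$. Their Accelerated Method reaches accuracy $\varepsilon$ with $O(\sqrt\kappa)$ Jacobians and $O(\kappa)$ oracle calls. The second count matches the lower bound for the LMO, but that lower bound does not cover (2). This leaves open whether the stronger oracle permits an accelerated number of calls.

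We show that it does, and that randomness is necessary. We make three contributions.

- **Many pieces.** With $\mathcal O_{n+2d}$, a randomized method solves (1) using $O(\sqrt\kappa)$ Jacobians and $\tilde O(\sqrt\kappa)$ oracle calls (Theorem 3.2). Far fewer pieces suffice on sets of small Gaussian width (Corollary 4.2).
- **Any fixed fraction of the dimension.** With $\alpha d$ pieces, $n\kappa^{1/2+o(1)}$ calls suffice on every convex set (Theorem 5.2). This is our main result. It rests on a random smoothing of the support function of $X$ that the oracle can evaluate accurately, even at adaptively chosen points.
- **Lower bounds.** Deterministic methods need $\Omega(\kappa)$ calls if $\kappa\le d-m$, and also if $\kappa^3\ln(2m)\le d$ (Theorem 6.1). The second case allows $m$ to be much larger than $d$.

**Related Work.** Doikov and Nesterov (2022) and Vladarean et al. (2023) developed linearization methods for fully composite problems. The latter build on the sliding scheme of Lan and Zhou (2016). Chayti and Fakhouri (2026) treat the stochastic case. The $\Omega(\kappa)$ bound for the LMO appears in Jaggi (2013) and Lan (2013), and Proposition 6.2 extends their sparsity argument.

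Faster LMO rates are known for polytopes (Garber and Hazan, 2016) and for strongly convex sets (see Grimmer and Liu, 2026). On general sets, cutting planes in the dual use $\tilde O(d)$ calls (see Nemirovski, Onn and Rothblum, 2010). Garber (2026) studies weak proximal oracles, a different model. We know of no earlier bound for (2) that beats $\min\{\kappa,d\}$ on general sets.

Section 3 combines the local linear oracles of Garber and Hazan with the iterative sketching of Pilanci and Wainwright (2016). Such sketches need at least as many rows as the local statistical dimension of $X$, which can equal $d$. Section 5 removes this requirement. Ben-Tal and Nemirovski (2001) approximate a ball deterministically by a small polyhedron, but they use auxiliary variables, which (2) does not allow.

Smoothing by random perturbation is classical (Duchi, Bartlett and Wainwright, 2012). Dubois-Taine, Bach, Berthet and Taylor (2022) use it to accelerate the number of parallel rounds of Frank–Wolfe, though not the total number of calls. Our Lemma A.4 is related to the concentration of intrinsic volumes (Amelunxen, Lotz, McCoy and Tropp, 2014).

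| Reference | Method | Pieces | Oracle calls |
|---|---|---|---|
| Vladarean et al. (2023) | deterministic | $n$ | $O(\kappa)$ |
| Theorem 3.2 | randomized | $n+2d$ | $\tilde O(\sqrt\kappa)$ |
| Corollary 4.2 | randomized | $m+1$ | $\tilde O\big(n\sqrt\kappa+nLw(X)^2/(m\varepsilon)\big)$ |
| Theorem 5.2 | randomized | $\alpha d$ | $n\kappa^{1/2+o(1)}$ |
| Theorem 6.1 | any deterministic | $m$ | $\Omega\big(\min\{\kappa,\max\{d-m,(d/\ln 2m)^{1/3}\}\}\big)$ |
| Proposition 6.2 | any randomized | $m$ | $\Omega(\min\{\kappa,d/m\})$ |

*Table 1. In the fourth row, $\alpha$ is fixed and all problem parameters are polynomial in $\kappa$.*

**Notation.** Norms are Euclidean, $\Delta_n$ is the simplex, and $\Pi$ is the projection onto $X$. The Gaussian width of a set is $w(Y)=\mathbb E\sup_{y\in Y}\langle a,y\rangle$, where $a\sim\mathcal N(0,I)$. The letters $c,C$ denote positive absolute constants.

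## 2 Problem Setup, Assumptions and Examples

**Assumption 1.** On $X$, each $f_i$ is convex and has an $L$-Lipschitz gradient of norm at most $G$. The numbers $L,G,D$ and a point $y_0\in X$ are known, and $\kappa\ge1$.

**Assumption 2.** A method may call (2), which can return any minimizer. It may also make a *Jacobian call*, which returns $f(z)$ and $\nabla f(z)$ for $f=(f_1,\dots,f_n)$. Its output is a convex combination of $y_0$ and the answers of (2). Other computation is not counted.

The restriction on the output is the usual one. That convex hull is itself consistent with all answers, so no other point is certain to be feasible. An *$\varepsilon$-solution* is an output $y$ with $\varphi(y)-\varphi^\star\le\varepsilon$.

The constant $G$ enters our bounds only through

$$\Lambda=\ln\big(3+nd(LD^2+GD)/\varepsilon\big),$$

and $\tilde O$ hides powers of $\Lambda$. In Sections 3–5 and their proofs we translate and rescale so that $y_0=0$ and $D=1$. In particular, $\|x\|\le1$ on $X$.

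**Example 1.** Repeating a component leaves (1) unchanged. So for $m\ge n$, $\mathcal O_m$ is exactly the oracle of Vladarean et al. for an equivalent problem. On a polytope, each call is a linear program.

**Example 2.** For $n=1$ and $f_1=\frac12\|\cdot-p\|^2$, problem (1) is Euclidean projection. Theorem 6.1 and Proposition 6.2 already hold in this case.

**Example 3.** The simplex has $w(X)^2\le2\ln d$. The unit nuclear-norm ball of $d_1\times d_2$ matrices has $w(X)^2\le2(d_1+d_2)$. In general, $w(X)^2$ can be of order $dD^2$.

## 3 The Sketched Method

We begin with the proximal problem

$$P^\star=\min_{x\in X}\big[P(x)=\ell(x)+\tfrac12\|x\|^2\big],$$

where $\ell$ is a maximum of $n$ affine functions. The model $P_u(x)=P(x)-\frac12\|x-u\|^2$ is again a maximum of $n$ affine functions. We spend $m$ further pieces on a random trust region.

**Algorithm 1: Sketch**, with accuracy $\delta\le\frac12$ and failure probability $\chi\le\frac12$.

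Start from $u\in\operatorname{Argmin}_X\ell$. Repeat the following steps $\lceil C\ln(4m)\ln(2/\delta)\ln(1/(\delta\chi))\rceil$ times, then return $u$.

1. Draw $\tau$ uniformly from the powers of two in $[\delta,1]$. Draw fresh random vectors $a_1,\dots,a_m$. Set $t=2\sqrt{\tau\ln(4m)}$.
2. With one call to $\mathcal O_{n+m}$, compute
$$v\in\operatorname*{Argmin}_{x\in X}\max\Big\{P_u(x)-P(u)+\tfrac\tau2,\ \ \max_{j\le m}\langle a_j,x-u\rangle-t\Big\}.$$
3. Replace $u$ by the minimizer of $P$ on the segment $[u,v]$.

Write $X_\rho=\{x\in X:P(x)\le P^\star+\rho^2\}$.

**Lemma 3.1.** *Let $\eta\ge\delta$, and assume one of the following.*

- *(i) $m=2d$, and the $a_j$ are $\pm\sqrt d$ times the vectors of a uniformly random orthonormal basis.*
- *(ii) $m\ge80$, the $a_j$ are independent standard Gaussians, and $w(X_\rho)\le\rho\sqrt m/20$ for all $\rho\ge\sqrt\eta$.*

*Then Sketch returns $u$ with $P(u)-P^\star\le\eta$ with probability at least $1-\chi$. In all cases, $P(u)-P^\star\le\frac12$.*

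The algorithm does not need to know $\eta$. Version (i) gives our first accelerated bound.

**Theorem 3.2.** *The Accelerated Method of Vladarean et al., with Sketch as its subsolver, finds an $\varepsilon$-solution with probability at least $2/3$. It uses $\lceil3\sqrt\kappa\rceil$ Jacobian calls and $O(\sqrt\kappa\,\ln(2d)\ln^2(2\kappa))$ calls to $\mathcal O_{n+2d}$.*

When $m<d$ the trust region is unbounded, and condition (ii) can fail, for instance when the solution is interior. We will therefore replace the Euclidean prox-function by another one.

## 4 The Accelerated Method

Define

$$g(p)=\max_{x\in X}\big\{\langle p,x\rangle-\tfrac12\|x\|^2\big\}.$$

This function is convex and $1$-smooth, with $\nabla g=\Pi$ and $g(0)=0$.

A *$(\beta,M)$-smoothing*, with $\beta\ge1$, is a convex $\beta$-smooth function $\Psi$ on $\mathbb R^d$ such that $\nabla\Psi\in X$ and $g\le\Psi\le g+M$. Let $Z$ be the convex set of pairs $(x,t)\in X\times\mathbb R$ such that $\langle\cdot,x\rangle-t\le\Psi$. We call these affine functions *minorants*. The *error* of a minorant at $p$ is $\Psi(p)-\langle p,x\rangle+t$. An *$\eta$-evaluation* at $p$ returns a minorant with error at most $\eta$ whose slope is a convex combination of oracle answers.

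The next algorithm is accelerated dual averaging (Nesterov, 2005) with prox-function $\Psi^*$.

**Algorithm 2: Accelerated Method.**

Set $p_0=0$ and let $(x_0,t_0)$ be an $\eta$-evaluation at $0$. For $k=1,\dots,K$:

1. Set $\alpha_k=k/(4\beta L)$, $\gamma_k=2/(k+1)$ and $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
2. Form $\ell_k(x,\lambda)=\langle\lambda,f(z_k)+\nabla f(z_k)(x-z_k)\rangle$.
3. By cutting planes in $\lambda$ (Lemma A.1), find $(x_k,t_k)$ and $\lambda_k$ with duality gap at most $2\eta$ in
$$\min_{(x,t)\in Z}\ \max_{\lambda\in\Delta_n}\ \alpha_k\ell_k(x,\lambda)+t-\langle p_{k-1},x\rangle.$$
4. Set $p_k=p_{k-1}-\alpha_k\nabla f(z_k)^\top\lambda_k$ and $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.

**Theorem 4.1.** *Algorithm 2 uses $O\big(nK\ln(2+KG/(L\eta))\big)$ evaluations, all at points of norm at most $K^2G/L$. Its output satisfies*

$$\varphi(y_K)-\varphi^\star\le\frac{8\beta L\,(M+\frac12+4K\eta)}{K^2}.$$

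Take $\Psi=g$ and evaluate it by Sketch with $\ell=-\langle p,\cdot\rangle$ and $\delta=1/(2K)$. Lemma 3.1(ii) holds with $\eta=\delta+400\,w(X)^2/m$. A union bound over the evaluations gives the following result, stated in the original units.

**Corollary 4.2.** *Let $80\le m\le d$. After $O(K)$ Jacobian calls and $\tilde O(nK)$ calls to $\mathcal O_{m+1}$, where $\tilde O$ also hides powers of $\ln(2K)$, we have with probability at least $2/3$*

$$\varphi(y_K)-\varphi^\star\le C\Big(\frac{LD^2}{K^2}+\frac{L\,w(X)^2}{mK}\Big).$$

On the simplex, about $\sqrt\kappa\ln d$ pieces thus give full acceleration. On a general set with $m<d$, the corollary gives no improvement.

## 5 Solving the Smoothed Subproblem

Informally, Sketch evaluates $g$ accurately at $p$ when $\operatorname{tr}\nabla^2g\lesssim m$ around $p$. Adding Gaussian noise of the right size moves any point to such a place. With a fixed dictionary of noise vectors, only a few perturbations fail, whichever point is chosen. We let $\Psi$ switch smoothly from $g$ to an average over perturbations where $g$ is hard to evaluate. The few failures are then treated recursively.

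Fix $m\le d$, a depth $H\ge1$, an accuracy $\delta\le\frac12$ and a radius $R_0\ge1$. Let $J$ be the power of two in $[2H,4H)$. Define thresholds and scales by

$$\theta_h=10^{-5}\,\frac md\,(2^{14}J)^{-h},\qquad \mathcal R=\{2^j\sqrt\delta:j\ge0\},\qquad \mathcal R_0=\mathcal R\cap(0,2/\theta_H],\qquad S=|\mathcal R_0|.$$

For a large absolute constant $C_1$, put

$$R=R_0+\frac{4(H+1)}{\theta_H},\qquad N_0=2\Big\lceil\frac{C_1}{\theta_H}\ln\frac{R}{\theta_H\delta}\Big\rceil,\qquad N=2\lceil N_0\,\delta^{-1/H}\rceil.$$

The dictionary $\xi_1,\dots,\xi_N$ consists of $N/2$ independent $\mathcal N(0,I/d)$ vectors and their negatives. Set $\Psi_0=g$. For $h=1,\dots,H$, define

$$U_{h,r}(p)=\frac1N\sum_{l=1}^N\Psi_{h-1}(p+r\xi_l),$$

$$\Psi_h(p)=\max_{\pi\ge0,\ \sum_r\pi_r\le1}\Big\{\Big(1-\sum_r\pi_r\Big)g(p)+\sum_r\pi_rU_{h,r}(p)-\theta_h\sum_rr^2(\pi_r+\pi_r^2)\Big\},\tag{3}$$

where $r$ ranges over $\mathcal R_0$.

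A run of Gaussian Sketch with $\ell=-\langle q,\cdot\rangle$ returns a point $u$. It gives the minorant $\langle\cdot,u\rangle-\frac12\|u\|^2$ of $g$, and hence of every $\Psi_h$. We denote its value at $q$ by $\hat g(q)$.

**Algorithm 3: Eval$_h(p)$.**

1. Run Sketch at $p$. If $h=0$, return its minorant.
2. For each $r\in\mathcal R_0$ and each *child* $q=p+r\xi_l$, run Sketch at $q$ and at all points $q+s\xi_j$ with $s\in\mathcal R_0$. *Accept* $q$ if
$$\frac1N\sum_j\hat g(q+s\xi_j)-\hat g(q)\le2^{10}\theta_hs^2+\delta\qquad\text{for all }s\in\mathcal R_0.\tag{4}$$
3. For each $r$, run Eval$_{h-1}$ at the rejected children, stopping after $N_0$ of them. At all other children keep the Sketch minorant. Shift and average these minorants to get a minorant of $U_{h,r}$.
4. Replace $g$ and the $U_{h,r}$ in (3) by their minorants. Choose $\pi$ to maximize the value at $p$, and return the resulting affine function.

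**Theorem 5.1.** *Eval$_H$ runs Sketch at most $W=3(SN)^2(2SN_0)^H$ times. Suppose that*

$$\theta_Hd\ge C_1\ln(2NS).\tag{5}$$

*Then, with probability at least $0.9$ over the dictionary, both of the following hold.*

- *$\Psi_H$ is a $(200S/\theta_H,\ 2/\theta_H)$-smoothing.*
- *For every $p$ with $\|p\|\le R_0$, Eval$_H(p)$ is a $13\delta$-evaluation with probability at least $1-W\chi$ over its own randomness.*

The second statement holds for all $p$, so the points chosen by Algorithm 2 may depend on the dictionary. Optimizing the depth gives our main result.

**Theorem 5.2.** *Let $1\le m\le d$ and $Q=2\Lambda d/m$. There is a randomized method that, for every convex compact $X$, finds an $\varepsilon$-solution of (1) with probability at least $2/3$. Its total number of Jacobian calls and calls to $\mathcal O_{m+1}$ is at most*

$$n\sqrt\kappa\;Q^{C}\exp\big(C\sqrt{\ln\kappa\,\ln Q}\big).$$

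The bound is $n\kappa^{1/2+o(1)}$ whenever $Q=\kappa^{o(1)}$. It is polynomially smaller than $\kappa$ whenever $nQ\le\kappa^c$ for a small absolute constant $c$.

## 6 Lower Bounds

In the next two results the objective is $\frac12\|x\|^2$ and is known to the method.

**Theorem 6.1.** *Let $T\ge1$ satisfy either $2T\le d-m$ or $T^3\ln(2m)\le cd$. For every deterministic method making $T$ calls to $\mathcal O_m$, there are a polytope $X$ and valid oracle answers for which its error is at least $LD^2/(16(T+1))$.*

For projection alone, Theorem 6.1 and Lemma 3.1(i) give an exponential separation. With $2d+1$ pieces and $d=\kappa^4$, deterministic methods need $\Omega(\kappa)$ calls, while $O(\ln^3\kappa)$ randomized calls suffice.

**Proposition 6.2.** *Let $s,q$ be positive integers with $2(T+1)(s+m)\le sq\le d$. There are a polytope with $w(X)^2\le sD^2\ln q$ and a valid oracle $\mathcal O_m$ on which every method making $T$ calls, randomized or not, has error at least*

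$$\frac{LD^2}{8(T+1)}\cdot\frac{s}{s+m}.$$

Taking $s\le m$ shows that the width term in Corollary 4.2 is tight up to logarithms for bounded $n$. Taking $s=m$ gives the lower bound $\Omega(\min\{\kappa,d/m\})$. Thus Theorem 5.2 must depend at least linearly on $d/m$.

Obozov and Gasnikov (2026, Theorem 2.4) prove a lower bound for $L$-smooth convex functions on $\mathbb R^d$ with a minimizer in a known ball of diameter $D$. For randomized methods with success probability $2/3$, one plus the number of gradient calls is $\Omega(1+d\ln(1+\sqrt\kappa/d))$. For $\kappa\le d^2$ this is $\Omega(\sqrt\kappa)$. We combine it with Theorems 3.2, 5.2 and 6.1 and the $O(\kappa)$ bound of Vladarean et al.

**Corollary 6.3.** *Let $G=LD$, $\kappa=d^\nu$ and $d\to\infty$. Count Jacobian and oracle calls together.*

- *Fix $n$, $\alpha\in(0,1)$ and $\nu\in(0,1]$, and let $m=\lfloor\alpha d\rfloor$. The deterministic complexity is $\Theta(\kappa)$ and the randomized complexity is $\kappa^{1/2+o(1)}$.*
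- *Fix $\nu\in(0,\frac13)$, let $n$ be at most polynomial in $d$, and let $m=n+2d$. The deterministic complexity is $\Theta(\kappa)$ and the randomized complexity is $\tilde\Theta(\sqrt\kappa)$.*

## 7 Conclusion

In high dimension, deterministic methods get no better rate from (2) than Frank–Wolfe gets from the LMO. Randomized methods reach the accelerated exponent once the number of pieces is any fixed fraction of the dimension.

These are statements about oracle complexity. The constants in Section 5 are large, and a call with many dense pieces may cost as much as a projection. We have not determined the exact dependence on $d/m$, or whether the factors $n$ and $\kappa^{o(1)}$ in Theorem 5.2 are needed. Outer functions other than the maximum also remain to be studied.

## Appendix A. Proofs

We use the following standard facts. For the probabilistic tools, see Boucheron, Lugosi and Massart (2013).

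- A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$.
- Let $u$ be uniform on the unit sphere of $\mathbb R^k$. Then $\mathbb P(\sqrt k\,u_1>t)\le e^{-t^2/2}$. The squared norm of its projection on a fixed $j$-dimensional subspace exceeds $C(j+t)/k$ with probability at most $e^{-t}$.
- If $\psi\ge0$ is $1$-smooth on $\mathbb R^d$, then $\|\nabla\psi\|^2\le2\psi$. Hence $\sqrt\psi$ is $2^{-1/2}$-Lipschitz.

### A.1 Proof of Lemma 3.1

The initial gap is at most $\frac12$, and the gap never increases. Suppose the current gap $e=P(u)-P^\star$ exceeds $\eta$. With probability at least $1/\log_2(2/\delta)$ we draw the $\tau$ with $\tau/2<e\le\tau$. Condition on this and put $\rho=10t$, so that $\rho^2\ge2\tau\ge\eta$.

The minimizer $x^\star$ of $P$ satisfies $\|x^\star-u\|^2\le2\tau$. So $\max_j\langle a_j,x^\star-u\rangle\le t$, except with probability $me^{-t^2/(4\tau)}=\frac14$. On this event the objective in step 2 is nonpositive at $x^\star$. Hence

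$$P_u(v)\le P(u)-\tau/2,\qquad \max_j\langle a_j,v-u\rangle\le t.\tag{6}$$

We claim that, with probability at least $\frac12$, both (6) and $\|v-u\|\le\rho$ hold. In case (i) this is immediate, since $\max_j\langle a_j,y\rangle\ge\|y\|$ for every $y$.

In case (ii), let $Y=\{x-u:x\in X_\rho,\ \|x-u\|=\rho\}$. If $Y$ is nonempty, set

$$V=\sup_{y\in Y}\Big\{\frac{\rho}{\sqrt{2\pi}}-\frac1m\sum_j\langle a_j,y\rangle_+\Big\}.$$

Symmetrization and contraction give $\mathbb EV\le2w(Y)/\sqrt m\le\rho/10$. Also, $V$ is $\rho/\sqrt m$-Lipschitz in $(a_j)$. Since $m\ge80$, we have $V\le0.29\rho$ with probability at least $\frac34$. On that event, $\max_j\langle a_j,y\rangle>\rho/10=t$ for all $y\in Y$.

Suppose now that $\|v-u\|>\rho$, and let $v'\in[u,v]$ be at distance $\rho$ from $u$. By (6) and convexity, $P(v')\le P(u)+\rho^2/2\le P^\star+\rho^2$, so $v'-u\in Y$. But (6) also gives $\max_j\langle a_j,v'-u\rangle\le t$. This contradiction proves the claim.

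The stepsize $\tau/(2\rho^2)$ then decreases $P$ by at least $\tau^2/(8\rho^2)\ge e/(3200\ln4m)$. Therefore each iteration multiplies $\mathbb E[e\,\mathbf 1_{e>\eta}]$ by at most $1-1/(6400\ln(4m)\log_2(2/\delta))$. Markov's inequality and $\eta\ge\delta$ finish the proof. ∎

### A.2 Proof of Theorem 3.2

We use Theorem 4.1 of Vladarean et al. (2023), which specializes as follows for $D=1$. Let $x_0=y_0$, $\gamma_k=3/(k+3)$ and $z_{k+1}=(1-\gamma_k)y_k+\gamma_kx_k$. Let $\ell_k$ be the maximum of the linearizations of the $f_i$ at $z_{k+1}$. Suppose $x_{k+1}\in X$ satisfies, for all $x\in X$,

$$\ell_k(x_{k+1})-\ell_k(x)+L\gamma_k\langle x_{k+1}-x_k,x_{k+1}-x\rangle\le\frac{L}{3(k+1)(k+2)}.\tag{7}$$

Then the points $y_{k+1}=(1-\gamma_k)y_k+\gamma_kx_{k+1}$ satisfy $\varphi(y_K)-\varphi^\star\le9L/K^2$.

Apply Lemma 3.1(i) with $\ell=\ell_k/(L\gamma_k)-\langle x_k,\cdot\rangle$, $\eta=\delta=1/(162K^2)$ and $\chi=1/(3K)$. Compare the output $u$ with $u+\gamma(x-u)$ for $\gamma=\sqrt{2\delta}$. This gives

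$$P_u(u)-P_u(x)\le\frac\delta\gamma+\frac\gamma2=\frac1{9K}\le\frac{k+3}{9(k+1)(k+2)}\qquad(k<K).$$

Multiplying by $L\gamma_k$ gives (7) for $x_{k+1}=u$. Now take $K=\lceil3\sqrt\kappa\rceil$. ∎

### A.3 Proof of Theorem 4.1

The next lemma is a form of the accuracy certificates of Nemirovski, Onn and Rothblum (2010).

**Lemma A.1.** *Let $\mathcal L(z,\lambda)$ be convex in $z$, and concave and differentiable in $\lambda\in\Omega$. Assume that $\Omega$ is convex, compact and $k$-dimensional, and that each $\mathcal L(z,\cdot)$ has oscillation at most $V$. Suppose a routine returns $\eta$-minimizers of $\mathcal L(\cdot,\lambda)$. Then $O(1+k\ln(2+V/\eta))$ calls give a point $\bar\lambda$ and a convex combination $\bar z$ of the answers with*

$$\max_\lambda\mathcal L(\bar z,\lambda)-\inf_z\mathcal L(z,\bar\lambda)\le2\eta.$$

*Proof.* Query the centroid $\lambda_j$ of the current set and receive $z_j$. Keep the part where $\langle\nabla_\lambda\mathcal L(z_j,\lambda_j),\lambda-\lambda_j\rangle\ge0$. If this gradient vanishes along $\Omega$, return $(z_j,\lambda_j)$.

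Let $\lambda^\star$ maximize $\min_j\mathcal L(z_j,\cdot)$, with value $\mu$, and let $\sigma=\min\{1,\eta/V\}$. By Grünbaum's inequality, each cut retains at most a fraction $1-1/e$ of the volume. So within the stated number of steps, some point $\lambda\in(1-\sigma)\lambda^\star+\sigma\Omega$ is removed, say at step $j$. Then

$$\mathcal L(z_j,\lambda_j)\ge\mathcal L(z_j,\lambda)\ge\mu-\eta.$$

Choose $\bar\lambda$ as the $\lambda_j$ with the largest $\mathcal L(z_j,\lambda_j)$. Then $\inf_z\mathcal L(z,\bar\lambda)\ge\mu-2\eta$. The minimax theorem supplies $\bar z$ with $\max_\lambda\mathcal L(\bar z,\lambda)\le\mu$. ∎

We turn to the theorem. Components with $f_i(y_0)<\varphi(y_0)-2G$ never attain the maximum, so we discard them at the first Jacobian call. The oscillation in step 3 is then at most $8\alpha_kG$. An $\eta$-minimizer for a given $\lambda$ is an $\eta$-evaluation at $p_{k-1}-\alpha_k\nabla f(z_k)^\top\lambda$. This point has norm at most $A_KG\le K^2G/L$, where $A_k=\sum_{j\le k}\alpha_j$. Lemma A.1 gives the count.

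Let $(x,t)\in Z$. Comparing this minorant with the quadratic upper bound of $\Psi$ at $p$ gives

$$\Psi(p)-\langle p,x\rangle+t\ge\frac1{2\beta}\|x-\nabla\Psi(p)\|^2.\tag{8}$$

Write $\ell_k(x)=\max_\lambda\ell_k(x,\lambda)$. The gap condition in step 3 reads

$$\alpha_k\ell_k(x_k)+t_k-\langle p_{k-1},x_k\rangle\le\alpha_k\ell_k(0,\lambda_k)-\Psi(p_k)+2\eta.$$

In particular, $(x_k,t_k)$ has error at most $2\eta$ at $p_k$. Applying (8) at $p_{k-1}$ to both $x_{k-1}$ and $x_k$ gives

$$\frac1{4\beta}\|x_k-x_{k-1}\|^2\le\Psi(p_{k-1})-\langle p_{k-1},x_k\rangle+t_k+2\eta.$$

We have $\ell_k\le\varphi\le\ell_k+\frac L2\|\cdot-z_k\|^2$, $\gamma_k=\alpha_k/A_k$ and $LA_k\gamma_k^2\le1/(2\beta)$. Therefore

$$A_k\varphi(y_k)-A_{k-1}\varphi(y_{k-1})\le\alpha_k\ell_k(x_k)+\frac{\|x_k-x_{k-1}\|^2}{4\beta}\le\alpha_k\ell_k(0,\lambda_k)+\Psi(p_{k-1})-\Psi(p_k)+4\eta.$$

Sum over $k$. Use $\Psi(0)\le M$ and $\Psi(p_K)\ge\langle p_K,x^\star\rangle-\frac12$, where $x^\star$ solves (1). This gives

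$$A_K\varphi(y_K)\le\sum_k\alpha_k\ell_k(x^\star,\lambda_k)+M+\tfrac12+4K\eta\le A_K\varphi^\star+M+\tfrac12+4K\eta.$$

Finally, $A_K\ge K^2/(8\beta L)$. ∎

### A.4 Proof of Theorem 5.1

Define

$$B(p,\zeta)=g(p+\zeta)-g(p)-\langle\Pi(p),\zeta\rangle,\qquad \Gamma(p,r)=\frac1N\sum_lB(p,r\xi_l),\qquad \bar\Gamma(p,r)=\mathbb E\,B(p,r\xi),$$

where $\xi\sim\mathcal N(0,I/d)$. Also let

$$e_\theta(p)=\max\Big\{0,\ \max_{r\in\mathcal R}\big[\Gamma(p,r)-\theta r^2\big]\Big\}.$$

Call $p$ *$\theta$-thin above $r$* if $\Gamma(p,s)\le\theta s^2$ for all $s\in\mathcal R$ with $s\ge r$. Call it *$\theta$-thin* if $e_\theta(p)=0$.

#### Step 1: deterministic properties

In this step we use only $\sum_l\xi_l=0$ and $\|\xi_l\|\le2$. The norm bound is established in Lemma A.5.

The function $B(p,\cdot)$ is convex, with $0\le B(p,\zeta)\le\min\{\|\zeta\|,\|\zeta\|^2/2\}$. Hence $\Gamma$ and $\bar\Gamma$ are at most $2r$, which is less than $\theta_Hr^2$ for $r\in\mathcal R\setminus\mathcal R_0$. Both are $1$-Lipschitz in $p$, because $X$ has diameter at most one. Convexity gives

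$$e_{2\theta}\le\tfrac12e_\theta,\qquad \Gamma(p+\zeta,s)\le\tfrac12B(p,2\zeta)+\tfrac12\Gamma(p,2s).\tag{9}$$

The first inequality follows from $\Gamma(p,r)\le\frac12\Gamma(p,2r)$. The second follows from the identity $\Gamma(p+\zeta,s)=\frac1N\sum_lB(p,\zeta+s\xi_l)-B(p,\zeta)$, and it also holds for $\bar\Gamma$.

By induction, $\Psi_h$ is convex, $\Psi_h\ge g$, and $U_{h,r}\ge g+\Gamma(\cdot,r)$. Since $2r-\theta r^2\le1/\theta$, induction also gives $\Psi_h\le g+\sum_{j=1}^h1/\theta_j\le g+2/\theta_h$.

Call $r$ *active* at $(h,p)$ if $\pi_r>0$ for the unique maximizer $\pi$ in (3).

**Lemma A.2.**

*(a) For $0\le h\le H$ and all $p,\zeta$,*
$$\Psi_h(p+\zeta)\le g(p)+\langle\Pi(p),\zeta\rangle+\tfrac12B(p,2\zeta)+\tfrac12e_{\theta_h/J}(p).$$

*(b) If $r$ is active at $(h,p)$, then $p$ is $27\theta_h$-thin above $r$, and $e_{\theta_{h-1}/J}(p)\le r^2$.*

*(c) If the maximizer has $\sum_r\pi_r<1$, then $p$ is $3\theta_h$-thin.*

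*Proof.* (a) The perspective $B_t(\zeta)=tB(p,\zeta/t)$ is nonincreasing in $t$ and jointly subadditive in $(t,\zeta)$. We show by induction that

$$\Psi_h(p+\zeta)-g(p)-\langle\Pi(p),\zeta\rangle\le B_{1-h/J}(\zeta)+\tfrac hJ\,e_{\theta_h/J}(p).$$

The bound holds for $h=0$, and for every $h$ with $g$ in place of $\Psi_h$. By the induction hypothesis and subadditivity,

$$U_{h,r}(p+\zeta)-\theta_hr^2-g(p)-\langle\Pi(p),\zeta\rangle\le B_{1-h/J}(\zeta)+\tfrac1J\Big[\Gamma(p,Jr)-\tfrac{\theta_h}J(Jr)^2\Big]+\tfrac{h-1}J\,e_{\theta_{h-1}/J}(p).$$

Both the bracket and $e_{\theta_{h-1}/J}(p)$ are at most $e_{\theta_h/J}(p)$. Since $\Psi_h\le\max\{g,\max_r(U_{h,r}-\theta_hr^2)\}$, the induction is complete. Now use $h/J\le\frac12$.

(b) Write $\theta=\theta_h$ and omit $p$. The partial derivatives of the objective in (3) are

$$D_s=U_{h,s}-g-\theta s^2(1+2\pi_s)\ge\Gamma(s)-3\theta s^2.$$

If $\pi_r>0$, optimality gives $D_r\ge\max\{0,\max_sD_s\}\ge e_{3\theta}$. Since $\theta_{h-1}/J\ge6\theta$, (9) gives $e_{\theta_{h-1}/J}\le\frac12e_{3\theta}$. By (a),

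$$e_{3\theta}\le U_{h,r}-g\le\tfrac12\Gamma(2r)+\tfrac12e_{\theta_{h-1}/J}\le\tfrac12e_{3\theta}+6\theta r^2+\tfrac14e_{3\theta}.$$

Thus $e_{3\theta}\le24\theta r^2$, and both claims follow.

(c) In this case optimality gives $D_s\le0$ for every $s$. ∎

**Lemma A.3.** *$\Psi_H$ is $(200S/\theta_H)$-smooth, and $\nabla\Psi_H\in X$.*

*Proof.* Suppose $\Psi_{h-1}$ is $\beta$-smooth with $\beta\ge1$ and has gradients in $X$. Let $r$ be active at $(h,q)$. By Lemma A.2, the convex function

$$\psi(\zeta)=U_{h,r}(q+\zeta)-g(q)-\langle\Pi(q),\zeta\rangle$$

satisfies $0\le\psi(\zeta)\le\|\zeta\|^2+5r^2$. Move from $\zeta$ a distance $t=\|\zeta\|+r$ along the gradient. Convexity gives $t\|\nabla\psi(\zeta)\|\le9t^2$. Since $\Pi$ is nonexpansive,

$$\|\nabla U_{h,r}(q+\zeta)-\Pi(q+\zeta)\|\le10(\|\zeta\|+r).\tag{10}$$

Let $\Phi(p,\pi)$ be the objective in (3), and let $\pi,\pi'$ be its maximizers at $p$ and $p+v$. Put $\sigma_r=|\pi'_r-\pi_r|$. If $\sigma_r\ne0$, then $r$ is active at one of the two points, so (10) gives $\|\nabla U_{h,r}(p)-\Pi(p)\|\le10(\|v\|+r)$.

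The function $\Phi(\cdot,\pi')$ is $\beta$-smooth. Strong concavity in $\pi$ gives $\Phi(p,\pi')\le\Psi_h(p)-\theta_h\sum_rr^2\sigma_r^2$. Hence

$$\Psi_h(p+v)-\Psi_h(p)-\langle\nabla_p\Phi(p,\pi),v\rangle\le\frac\beta2\|v\|^2+\sum_r\Big[10\sigma_r(\|v\|+r)\|v\|-\theta_hr^2\sigma_r^2\Big].$$

Since $\sum_r\sigma_r\le2$, the right side is at most $(\beta/2+20+25S/\theta_h)\|v\|^2$. So the convex function $\Psi_h$ is $(\beta+90S/\theta_h)$-smooth, with gradient $\nabla_p\Phi(p,\pi)\in X$. Summing over $h$ gives the claim. ∎

#### Step 2: few children are hard

The next lemma shows that noise at scale $r$ turns thinness above $r$ into thinness at each scale, except with exponentially small probability.

**Lemma A.4.** *Let $r\in\mathcal R$, and suppose $\bar\Gamma(p,s)\le\theta s^2$ for all $s\in\mathcal R$ with $s\ge r$. Then for every $s\in\mathcal R$,*

$$\mathbb P\{\bar\Gamma(p+r\xi,s)>20\theta s^2\}\le2e^{-\theta d}.$$

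*Proof.* For any nonnegative $1$-smooth $\psi$, Gaussian concentration gives

$$\mathbb P\Big\{\sqrt{\psi(2r\xi)}>\sqrt{\mathbb E\psi(2r\xi)}+2r\sqrt\theta\Big\}\le e^{-\theta d}.\tag{11}$$

First let $s\ge r$, and take $\psi=B(p,\cdot)$. Outside the event in (11), $B(p,2r\xi)\le16\theta r^2$. Then (9) gives $\bar\Gamma(p+r\xi,s)\le10\theta s^2$.

Now let $s<r$. With $\xi'$ an independent copy of $\xi$, take

$$\psi(\zeta)=\frac1{s^2}\int_0^{s^2}\mathbb E\,B(p,\zeta+\sqrt t\,\xi')\,dt.$$

This function is nonnegative and $C^2$, with $0\preceq\nabla^2\psi\preceq I$. The heat equation gives

$$\bar\Gamma(p+\zeta,s)=\frac{s^2}{2d}\operatorname{tr}\nabla^2\psi(\zeta).\tag{12}$$

The map $\zeta\mapsto\zeta+\nabla\psi(\zeta)$ is injective. Changing variables in the Gaussian density of $\zeta=r\xi$ yields

$$\mathbb E\Big[\det(I+\nabla^2\psi(\zeta))\exp\Big(-\frac d{r^2}\big(\langle\zeta,\nabla\psi(\zeta)\rangle+\tfrac12\|\nabla\psi(\zeta)\|^2\big)\Big)\Big]\le1.$$

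The determinant is at least $2^{\operatorname{tr}\nabla^2\psi(\zeta)}$. Also $\langle\zeta,\nabla\psi(\zeta)\rangle\le\psi(2\zeta)-\psi(\zeta)$ and $\frac12\|\nabla\psi(\zeta)\|^2\le\psi(\zeta)$. By Markov's inequality, except with probability $e^{-\theta d}$,

$$\ln2\cdot\operatorname{tr}\nabla^2\psi(r\xi)\le\frac d{r^2}\psi(2r\xi)+\theta d.$$

Next,

$$\mathbb E\psi(2r\xi)\le\bar\Gamma(p,\sqrt5r)\le\tfrac{\sqrt5}4\,\bar\Gamma(p,4r)\le9\theta r^2.$$

By (11), $\psi(2r\xi)\le25\theta r^2$ except with probability $e^{-\theta d}$. Outside these two events, (12) gives $\bar\Gamma(p+r\xi,s)\le(13/\ln2)\,\theta s^2\le20\theta s^2$. ∎

**Lemma A.5.** *Under (5), with probability at least $0.9$, all of the following hold.*

*(a) $\|\xi_l\|\le2$ for every $l$.*

*(b) $\big|\sqrt{\Gamma(p,r)}-\sqrt{\bar\Gamma(p,r)}\big|\le r\sqrt{\theta_H}$ for all $\|p\|\le2R$ and $r\in\mathcal R$.*

*(c) Let $\|p\|\le R$, $r\in\mathcal R_0$ and $1\le h\le H$. If $p$ is $27\theta_h$-thin above $r$, then all but at most $N_0$ of the points $p+r\xi_l$ are $2^{10}\theta_h$-thin.*

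*Proof.* Part (a) fails with probability at most $Ne^{-d/2}$, which is small by (5).

Put $\omega=\ln(R/(\theta_H\delta))$. Fix a $(\theta_H\delta/16)$-net of the ball of radius $2R$. It has $e^{O(d\omega)}$ points, and $SH\le e^{O(\omega)}$.

(b) The claim is trivial for $r\notin\mathcal R_0$. For fixed $p$ and $r$, the variable $\sqrt\Gamma$ is an $(r/\sqrt{Nd})$-Lipschitz function of the underlying standard Gaussian vector, and its second moment is $\bar\Gamma$. Hence

$$\mathbb P\Big\{\big|\sqrt\Gamma-\sqrt{\bar\Gamma}\big|>(1+t)\,r/\sqrt{Nd}\Big\}\le2e^{-t^2/2}.$$

Since $N\ge C_1\omega/\theta_H$, a union bound gives deviation at most $\frac12r\sqrt{\theta_H}$ on the net. Moving to the nearest net point changes each square root by at most $\frac14r\sqrt{\theta_H}$.

(c) Fix $h$, $r$ and a net point $p'$ that satisfies the hypothesis of Lemma A.4 with $\theta=40\theta_h$. This condition does not involve the dictionary. Call $l$ *bad* if $\bar\Gamma(p'+r\xi_l,s)>800\theta_hs^2$ for some $s\in\mathcal R_0$.

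Each pair $\pm\xi_l$ contains a bad index with probability at most $4Se^{-\theta_Hd}$, and the pairs are independent. By (5), the probability of $N_0$ or more bad indices is at most

$$\big(2NSe^{-\theta_Hd}\big)^{N_0/2}\le e^{-\theta_HdN_0/4}\le e^{-C_1d\omega/2}.$$

For large $C_1$, a union bound covers all triples $(h,r,p')$.

Now let $p$ be as in (c), with nearest net point $p'$. By (b), $p'$ satisfies the hypothesis above, because $(\sqrt{27}+1)^2+\frac1{16}\le40$. If $l$ is not bad, then $\bar\Gamma(p+r\xi_l,s)\le801\theta_hs^2$ for all $s\in\mathcal R$. Since $\|p+r\xi_l\|\le2R$, part (b) gives $\Gamma(p+r\xi_l,s)\le2^{10}\theta_hs^2$. ∎

#### Step 3: accuracy and cost of Eval

Fix a dictionary satisfying Lemma A.5. Step 1 then proves the first claim of the theorem. All points visited by Eval$_H(p)$ have norm at most $R$.

*Accuracy of Sketch.* We claim that a run at such a point $q$ satisfies, with probability at least $1-\chi$,

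$$g(q)-e_{\theta_0}(q)-\delta\le\hat g(q)\le g(q).\tag{13}$$

Let $\rho^2\ge e_{\theta_0}(q)+\delta$. Every $x\in X_\rho$ gives $g(q+r\xi)\ge g(q)-\rho^2+r\langle\xi,x\rangle$. Take the supremum over $x$ and then the expectation. With Lemma A.5(b), for $r\in\mathcal R$,

$$\frac{r\,w(X_\rho)}{\sqrt d}\le\rho^2+\bar\Gamma(q,r)\le\rho^2+2\Gamma(q,r)+2\theta_Hr^2\le3\rho^2+4\theta_0r^2.$$

Choose $r\in\mathcal R$ between $\rho/\sqrt{\theta_0}$ and $2\rho/\sqrt{\theta_0}$. Then $w(X_\rho)\le11\rho\sqrt{\theta_0d}\le\rho\sqrt m/20$. Condition (5) implies $m\ge80$, so Lemma 3.1(ii) gives (13). From now on, assume that (13) holds in every run.

*Thin children are accepted.* Put $\vartheta=2^{10}\theta_h$, so that $\theta_0\ge\theta_{h-1}=16J\vartheta$. If $q$ is $\vartheta$-thin, then $\hat g(q)\ge g(q)-\delta$, and (4) follows.

*Accepted children are evaluated accurately.* Suppose $q$ is accepted, and let $E=e_{2\vartheta}(q)$. We show that $E\le3\delta$. We may assume $E>0$, and we let $s\in\mathcal R_0$ attain it. By (9),

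$$e_{\theta_0}(q+\zeta)\le\tfrac14e_{4\vartheta}(q+\zeta)\le\tfrac18\big(B(q,2\zeta)+E\big).$$

Since $\Gamma(q,2s)\le E+8\vartheta s^2$, the average of $e_{\theta_0}(q+s\xi_j)$ over $j$ is at most $E/4+\vartheta s^2$. By (13), the left side of (4) is therefore at least

$$\Gamma(q,s)-\tfrac E4-\vartheta s^2-\delta=\tfrac34E+\vartheta s^2-\delta.$$

Acceptance forces $E\le3\delta$. By (13) and Lemma A.2(a),

$$\Psi_{h-1}(q)-\hat g(q)\le\tfrac12E+E+\delta\le6\delta.$$

*The recursion.* Let $\epsilon_h$ be the largest error of Eval$_h$ in the run, so that $\epsilon_0\le\frac12$. The value returned in step 4 of Algorithm 3 is at least the value obtained with the true maximizer $\pi$ of (3). It thus suffices to bound the errors of the terms to which $\pi$ gives positive weight.

If $g$ has positive weight, its error is at most $\delta$, by Lemma A.2(c) and (13). If $r$ is active, Lemmas A.2(b) and A.5(c) show that at most $N_0$ of its children are rejected. All of these are passed to Eval$_{h-1}$. Therefore

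$$\epsilon_h\le6\delta+\frac{N_0}N\,\epsilon_{h-1}.$$

Since $N_0/N\le\frac12\delta^{1/H}$, we get $\epsilon_H\le13\delta$.

Finally, the number $W_h$ of Sketch runs satisfies $W_0=1$ and $W_h\le3(SN)^2+SN_0W_{h-1}$. Hence $W_H\le W$, and a union bound over the runs completes the proof. ∎

### A.5 Proof of Theorem 5.2

Fix an integer $1\le H\le\Lambda$. For a small absolute constant $c$, set

$$\delta=\frac{c\,\theta_H^2}\kappa,\qquad K=\Big\lceil\frac{70\sqrt{S\kappa}}{\theta_H}\Big\rceil,\qquad R_0=1+\frac{K^2G}L.$$

Since $S=O(\ln(1/\delta))$, we have $K\delta\le71\sqrt{cS\delta}\le1/104$ when $c$ is small enough.

Run Algorithm 2 with $\beta=200S/\theta_H$, $M=2/\theta_H$ and $\eta=13\delta$. If all evaluations succeed, Theorem 4.1 bounds the error by $4800\,SL/(\theta_HK)^2\le\varepsilon$.

The quantities $1/\theta_H$, $S$ and $N_0$ are at most $Q^{O(H)}$, and $N\le Q^{O(H)}\kappa^{1/H}$. Algorithm 2 therefore uses at most $nQ^{O(H)}\sqrt\kappa$ evaluations and Jacobian calls. We implement the evaluations in one of two ways.

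- If (5) holds, take $\Psi=\Psi_H$. Choose $\chi$ so that all Sketch runs succeed with probability at least $0.9$. By Theorem 5.1, each evaluation costs $Q^{O(H)}\kappa^{2/H}$ oracle calls, and the overall success probability is at least $0.8$.
- If (5) fails, then $d<C_1\ln(2NS)/\theta_H\le Q^{O(H)}$. Take $\Psi=g$. Evaluate it by Lemma A.1 with $\mathcal L(x,\lambda)=\langle\lambda-p,x\rangle-\frac12\|\lambda\|^2$ on $\|\lambda\|\le1$. This costs $O(d\ln(1/\delta))\le Q^{O(H)}$ calls to $\mathcal O_1$.

In both cases the total is at most $nQ^{O(H)}\kappa^{1/2+2/H}$. Taking $H=\max\{1,\lfloor\sqrt{\ln\kappa/\ln Q}\rfloor\}$ proves the theorem. ∎

### A.6 Proof of Theorem 6.1

Start with a unit vector $y_0=v_0=u_0$, the point $c_0=0$ and the subspace $E_0=u_0^\perp$. Let the $t$-th query be $\phi_t(x)=\max_i\{\langle a_i,x\rangle+b_i\}$. We choose a unit vector $u_t\in E_{t-1}$ as specified below, and set $v_t=c_{t-1}+u_t$. We answer with a minimizer $x_t$ of $\phi_t$ over $\operatorname{conv}\{v_0,\dots,v_t\}$.

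By linear programming duality, some convex combination $\psi_t$ of the pieces of $\phi_t$ satisfies $\psi_t(v_j)\ge\phi_t(x_t)$ for all $j\le t$. By Carathéodory's theorem, we may assume that it uses at most $t+2$ pieces. Let $w_t$ be the projection of its slope onto $E_{t-1}$. Define

$$c_t=c_{t-1}+\operatorname{Proj}_{\operatorname{span}(w_t)}u_t,\qquad E_t=E_{t-1}\cap u_t^\perp\cap w_t^\perp.$$

Then $\psi_t$ equals $\psi_t(v_t)$ on all of $c_t+E_t$. These affine spaces are nested, so $c_t+E_t$ contains $c_T$ and every later $v_j$. Hence every answer is valid for

$$X=\operatorname{conv}\{v_0,\dots,v_T,c_T\}.$$

The vectors $u_t$ are orthonormal, and the increments $c_t-c_{t-1}$ are mutually orthogonal. We now choose the $u_t$ so that

$$\|c_T\|^2\le\frac1{16(T+1)}.\tag{14}$$

If $2T\le d-m$, then $\dim E_{t-1}\ge d-2t+1>m$. Take $u_t$ orthogonal to all the $a_i$. Then $c_T=0$.

Suppose instead that $T^3\ln(2m)\le cd$, so that $\dim E_{t-1}\ge d/2$. Project the $a_i$ onto $E_{t-1}$, and consider the subspaces spanned by at most $T+2$ of these projections. There are at most $m^{T+2}$ such subspaces. By a union bound for a uniformly random unit vector, some $u_t\in E_{t-1}$ has squared projection at most $CT\ln(2m)/d$ on all of them. One of these subspaces contains $w_t$. Therefore $\|c_T\|^2\le CT^2\ln(2m)/d$, which gives (14) for small $c$.

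By orthogonality, $\|c_t\|$ and $\|c_t-c_j\|$ are at most $\|c_T\|$. So $X$ has diameter at most $2$. The output lies in $\operatorname{conv}\{v_0,\dots,v_T\}$, and hence has norm at least $\frac34(T+1)^{-1/2}$. Comparing with $c_T\in X$, its error for $\frac12\|x\|^2$ is at least $1/(4(T+1))$. This is the claim with $L=1$ and $D=2$. ∎

### A.7 Proof of Proposition 6.2

Let $X=s^{-1/2}(\Delta_q)^s$, embedded in $\mathbb R^d$, and start at a vertex. Here $L=1$, $D=\sqrt2$ and $w(X)^2\le2s\ln q$.

Given a query, take any minimizer and fix the values of its $m$ linear forms. The resulting slice of $X$ consists of minimizers. It is defined by nonnegativity and $s+m$ equations, so it has a vertex with at most $s+m$ nonzero coordinates. The oracle returns such a vertex.

After $T$ calls, the output has at most $(T+1)(s+m)$ nonzero coordinates, and they sum to $\sqrt s$. Its squared norm is therefore at least $s/((T+1)(s+m))$. The minimal squared norm on $X$ is $1/q$, which is at most half of this. So the error is at least $s/(4(T+1)(s+m))$. ∎
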